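\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\usepackage[parfill]{parskip}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem*{continued}{Example 1 (Continued)}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\begin{document}
\title{Common Learning in Large Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\cite{C24} showed that a fixed set of agents commonly learns what it commonly identifies. We ask how long this takes when the number of agents, $L$, is large. Signals are finite and i.i.d.\ over time, their marginals are fixed, and their pairwise probabilities are bounded away from zero. Independent signals take about $(\log L)/c$ periods, where $c$ is a Chernoff information. We prove that no pattern of correlation is faster to first order, and that aggregate correlation subtracts at least an explicit entropy from $c$. This bound is exact for exchangeable agents with binary signals. For signals driven by a finite common shock with full support, we find the sharp date for every order of belief. The lower bounds hold at all confidence levels when the state is identified, and at high confidence levels otherwise.
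\end{abstract}
\maketitle

\section{Introduction}

\cite{CEMS} proved that agents who learn a state from finite i.i.d.\ private signals also commonly learn it. \cite{C24} allowed for states that the agents cannot tell apart, and showed that the commonly identified sets are the ones commonly learned. Both results fix the agents and let the data grow. Here the population grows too, and we study how much data it needs.

The motivation is coordination in a large economy. An investment that needs the participation of nearly everyone can be made in equilibrium only when its value is common belief. For a fixed set of agents, \cite{FII} show that common learning has the same exponential rate as the slowest agent's own learning, so this rate does not depend on how signals are correlated. In a large population one might expect correlation to help. It makes mistakes coincide, and so makes it easier for everyone to be right at once.

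We show that the opposite is true, provided that the probability of each pair of signals of two agents is bounded below. With independent signals, $L$ agents commonly learn after about $(\log L)/c$ periods, where $c$ is a Chernoff information. Proposition~\ref{bound} applies to \emph{every} joint distribution with the same marginals that satisfies the pairwise bound. It says that, to first order, common learning requires
\[
t\ \geq\ \frac{\log L}{H(\nu\Vert\phi)-E[w\log w]}.
\]
Here $\phi$ is an agent's signal distribution and $\nu$ is a signal frequency that would mislead her. The variable $w$ is the population average of $\nu(x_\ell)/\phi(x_\ell)$ in one period. The first term in the denominator has infimum $c$, and the second is positive whenever $w$ is random. The reason for the bound is that an agent on the margin of common belief must think she may well be almost alone there. The data must then be rich enough to single her out from the population.

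Proposition~\ref{binary} shows that the bound is exact for exchangeable agents with binary signals. Proposition~\ref{shock} gives the exact date, for each order of belief, when arbitrary finite signals depend on a finite common shock with full support. In that model correlation can make everyone's learning arbitrarily faster while it makes common learning arbitrarily slower. The delay occurs even if signals are in fact independent, so long as the agents cannot identify this. Our lower bounds hold at every confidence level when the state is identified, and at high confidence levels otherwise. All the results allow some agents to be left out of the common belief.

The closest earlier finding is that of \cite{AK}, who show for a fixed group that independent signals can produce more common belief than correlated ones. \cite{RTZ} study common learning between neighbours in a network. The critical path bound of \cite{KM} guarantees common $q$-belief of likely events for $q<1/L$, so it is silent when $q$ is fixed and $L$ grows. Our belief operator, and the attention to what a marginal agent thinks of her rank, follow \cite{MSY}.

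Section 2 gives the model and an example. Section 3 begins with individual learning, proves the general bound, and then finds the exact dates. One lemma is proved in the Appendix.

\section{The Model and Definitions}

There are $G$ groups of $n$ agents each, and $L=Gn\geq2$. A state $\theta$ is drawn from a finite set $\Theta$ according to a full-support prior $p$. Given $\theta$, a signal profile $x=(x_1,\dots,x_L)$ is drawn from $\pi^\theta$ independently in each period, and agent $\ell$ privately observes $x_\ell$. An agent in group $g$ has a finite signal set $X_g$ and the marginal $\phi^\theta_g$. We write $\PP$ for the resulting measure and $\PP^\theta,E^\theta$ for probabilities and expectations given $\theta$.

The prior, the groups and the marginals are fixed throughout. The size $n$ and the joint distributions $\pi^\theta$ may vary, subject to a uniform version of the support assumption in \cite{C24}.

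\begin{assumption}\label{ass}
There is a fixed $\alpha>0$ such that, in every state, each pair of signals of two distinct agents has probability at least $\alpha$.
\end{assumption}

This assumption is maintained everywhere. Some such restriction is needed, because a public signal is commonly learned at a date that does not depend on $L$.

Link two states if they give some group the same marginal. The connected components are the \emph{commonly identified} sets. We fix one of them, $Q\neq\Theta$, and study when it is commonly learned.

\begin{example}[Unidentified Correlation]\label{eg}
There is one group, signals lie in $\{0,1\}$, and there are three states. In $\theta_2$ a common shock equals $1$ with probability $\sigma\in(0,\frac12)$ in each period. Each agent sees the shock, flipped independently with probability $\xi\in(0,\frac12)$. Her signal is therefore $1$ with probability $\phi=\sigma(1-\xi)+(1-\sigma)\xi$. In $\theta_1$ signals are independent and equal $1$ with the same probability $\phi$. In $\theta_3$ they are independent and equal $1$ with probability $1-\phi$. No agent can distinguish $\theta_1$ from $\theta_2$, and we take $Q=\{\theta_1,\theta_2\}$.
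\end{example}

Let $h_{\ell t}$ be the first $t$ signals of agent $\ell$, and call their empirical distribution her \emph{frequency}. Distances between frequencies are in total variation, and $H(\cdot\Vert\cdot)$ is relative entropy. An agent in group $g$ with frequency $\nu$ has the posterior
\begin{equation}\label{bayes}
\PP(\theta\mid h_{\ell t})\ \propto\ p_\theta\,e^{-tH(\nu\Vert\phi_g^\theta)}.
\end{equation}
Let $\Theta_g(\nu)$ be the set of states that minimise $H(\nu\Vert\phi_g^\theta)$. We say that they \emph{fit $\nu$ best}. The difference between two of these relative entropies is linear in $\nu$. So if $\theta\in\Theta_g(\nu)$ and $\nu$ is moved towards $\phi_g^\theta$, then only the states with marginal $\phi_g^\theta$ fit best.

\subsection{Common Belief in a Population}

Fix a confidence level $q\in(0,1)$ and let $B^q_{\ell t}(F)$ be the event that $\PP(F\mid h_{\ell t})\geq q$. We allow $k\geq0$ agents to be exceptions.

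\begin{definition}
Let $C^0_t$ and each $D^0_\ell$ be the sure event. For $i\geq1$ let
\[
D^i_\ell:=B^q_{\ell t}(Q\cap C^{i-1}_t),\qquad
C^i_t:=\{D^i_\ell\text{ fails for at most $k$ agents }\ell\}.
\]
The set $Q$ is \emph{believed to order $i$} on $C^i_t$. It is \emph{common belief} on $C_t=C^\infty_t:=\bigcap_iC^i_t$.
\end{definition}

These sets decrease in $i$, and they stabilise because there are finitely many histories. Let $D_\ell$ be the limit of $D^i_\ell$. The construction is invariant under permutations of the periods, so membership of $D^i_\ell$ and $D_\ell$ depends only on the frequency of agent $\ell$.

Call sets of histories $(A_\ell)$ \emph{self-sustaining} if $A_\ell\subset B^q_{\ell t}(Q\cap F)$ for all $\ell$, where $F$ is the event that at most $k$ agents are outside their sets. The family $(D_\ell)$ is self-sustaining. By induction on $i$, it contains every other such family.

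For $k=0$ it follows that $C_t$ lies between the events of common $\frac{1+q}2$-belief and common $q$-belief of \cite{MS}. So it gives the usual notion of common learning. For general $k$, suppose that each agent can invest at cost $q$, and that an investor receives $1$ if $\theta\in Q$ and at most $k$ agents abstain. In any equilibrium the histories at which agents invest are self-sustaining. By maximality, investing exactly on $D_\ell$ is an equilibrium. Thus $C_t$ is the event that investment succeeds in the largest equilibrium.

If $q$ is low, agents may disregard an unlikely state in $Q$. Our lower bounds therefore assume that
\[
q>q_Q:=1-\min_{\theta\in Q}p_\theta/p(Q).
\]
This is no restriction when $Q$ is a single state. Its use is as follows. Suppose an agent's frequency lies in a fixed compact set on which the marginal of $\theta\in Q$ fits strictly better than her other marginals in $Q$. Then \eqref{bayes} gives $\PP(\theta\mid h_{\ell t},Q)\geq1-q_Q-o(1)$. Hence, for large $t$ and every event $F$,
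\begin{equation}\label{beta}
\PP(Q\cap F\mid h_{\ell t})\geq q\quad\Longrightarrow\quad
\PP^\theta(F\mid h_{\ell t})\geq\beta:=\frac{q-q_Q}{2(1-q_Q)}.
\end{equation}

The effective size of the population is $\Lambda:=n/(k+1)$. Limits are taken along sequences of populations, tolerances and dates with
\[
t\to\infty,\qquad\Lambda\to\infty,\qquad (\log\Lambda)/t\to\rho\in[0,\infty].
\]
A threshold $r$ for $\rho$ corresponds to the date $(\log\Lambda)/r$.

\section{Common Learning}

We first record two benchmarks. We then prove the general bound and turn to the cases where the date can be found exactly.

\subsection{Individual Learning}

Define
\[
c:=\min\{H(\nu\Vert\phi_g^\theta):\ g\leq G,\ \theta\in Q,\ \Theta_g(\nu)\not\subset Q\}>0.
\]
This is the least Chernoff information, for any group, between a state in $Q$ and a state outside it.\footnote{The Chernoff information of $\phi$ and $\phi'$ is $\min_\nu\max\{H(\nu\Vert\phi),H(\nu\Vert\phi')\}$, so $c$ is at least the least such value. At the minimising pair and frequency no state of $Q$ fits strictly better than the outside state, or moving towards the latter's marginal would give a smaller value. This gives equality.} By \eqref{bayes} and the method of types \citep[Chapter 2]{CK}, in a state of $Q$ each agent fails to $q$-believe $Q$ with probability at most $e^{-tc+o(t)}$. Markov's inequality then gives $\PP(C^1_t\mid Q)\to1$ when $\rho<c$, whatever the correlation.

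The contraction argument of \cite{C24} shows that a logarithmic number of periods also suffices for common belief.

\begin{result}\label{cripps}
There is $\rho_0>0$, depending only on $\alpha$ and the marginals, such that $\PP(C_t\mid Q)\to1$ when $\rho<\rho_0$.
\end{result}

\begin{proof}
Choose $\eta>0$ so that a frequency within $\eta$ of a marginal is fitted best only by the states with that marginal. Let $A_\ell$ consist of the frequencies within $\eta$ of one of the agent's marginals in $Q$. An agent in $A_\ell$ gives probability $1-o(1)$ to the states with that marginal, and these lie in $Q$. Fix such a state. The conditional distributions of another agent's signal, given hers, have entries at least $\alpha$. So the other agent's expected frequency is within $(1-\alpha)\eta$ of his marginal. By Hoeffding's inequality, he is outside his set with probability $O(e^{-2\alpha^2\eta^2t})$. If $\rho<2\alpha^2\eta^2$, Markov's inequality shows that at most $k$ agents are outside with conditional probability $1-o(1)$. Hence $(A_\ell)$ is self-sustaining for large $t$. Averaging over one agent's typical histories gives the claim.
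\end{proof}

\subsection{A Bound for All Joint Distributions}

\begin{definition}
A frequency $\nu$ is \emph{misleading} for group $g$ at $\theta\in Q$ if (i) $\Theta_g(\nu)\not\subset Q$, and (ii) $\phi_g^\theta$ fits $\nu$ strictly better than every other marginal of that group in $Q$. For a nonempty set $\N$ of agents in the group, let
\[
w_\ell(x):=\frac{\nu(x_\ell)}{\phi_g^\theta(x_\ell)},\qquad
w:=\frac1{|\N|}\sum_{\ell\in\N}w_\ell,\qquad
J^\theta_\N(\nu):=H(\nu\Vert\phi_g^\theta)-E^\theta[w\log w].
\]
\end{definition}

The number $J^\theta_\N(\nu)$ is the average over $\N$ of the relative entropies
\[
d_\ell:=E^\theta[w_\ell\log(w_\ell/w)]\geq0.
\]
To interpret it, pick an agent in $\N$ at random and tilt $\pi^\theta$ so that her marginal becomes $\nu$. Then $J^\theta_\N(\nu)$ is the mutual information between one signal profile and her name. Since $E^\theta w=1$ and $w\leq1/\alpha$, we also have
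\begin{equation}\label{cov}
E^\theta[w\log w]\ \geq\ \frac\alpha2\operatorname{Var}^\theta(w)
=\frac{\alpha}{2|\N|^2}\sum_{\ell,\ell'\in\N}\operatorname{Cov}^\theta(w_\ell,w_{\ell'}).
\end{equation}

The next lemma is the main use of Assumption~\ref{ass}. In a large set of agents, a typical member who sees a run of one signal expects many others to see the same run with a single change.

\begin{lemma}\label{lem}
For each $\varepsilon\in(0,1)$ there are $m$ and $R$, depending only on $\alpha$ and $\varepsilon$, with the following property. Let $S$ be a set of agents in one group and let $a\neq b$ be signals. Let $Y_\ell$ be the event that $\ell$ sees $a$ in each of the first $m$ periods. Let $N$ count the agents in $S$ who see $b$ once and $a$ otherwise in those periods. If $|S|>R(k+1)$, then for every $\theta$
\[
\sum_{\ell\in S}\PP^\theta(Y_\ell,\ N\leq k)\ \leq\ \varepsilon\sum_{\ell\in S}\PP^\theta(Y_\ell).
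\]
\end{lemma}

\begin{continued}
The frequency $\frac12$ is misleading. If $Q$ is likely to be common belief, then a typical $D_\ell$ contains a frequency near $\phi$ and excludes those somewhat above $\frac12$. In between is a frequency at which the agent is on the margin: one more signal $1$ would take her out of $D_\ell$. If she were sure that many others were on the margin too, Lemma~\ref{lem} would make her expect more than $k$ of them to have crossed it. She could not then be in $D_\ell$. So, with probability bounded away from zero, the whole signal record narrows down her name to a list of $O(k+1)$ agents. This takes about $\log\Lambda$ units of information, and each period supplies at most $J^\theta_\N(\frac12)$. In $\theta_2$ part of her bad luck is shared with everyone, and that part does not help to name her.
\end{continued}

\begin{proposition}\label{bound}
Let Assumption~\ref{ass} hold, let $q>q_Q$ and $\varepsilon,\delta>0$, and let $\nu$ be misleading for group $g$ at $\theta\in Q$. There is a date $t_0$, independent of $n$, $k$ and the joint distributions, with the following property. If $t\geq t_0$ and $\PP(C_t\mid Q)\geq\varepsilon$, then every nonempty set $\N$ of agents in group $g$ satisfies
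\[
\log\frac{|\N|}{k+1}\ \leq\ t\,\big(J^\theta_\N(\nu)+\delta\big).
\]
\end{proposition}

\begin{proof}
Throughout, $t$ is large and all constants are independent of $n$, $k$, $\N$ and the joint distributions. We may assume $n>2k$, as otherwise the left side is at most $\log2$. Write $\phi=\phi_g^\theta$ and $J=J^\theta_\N(\nu)$.

Since $0\leq w\leq1/\alpha$, the number $J$ is continuous in $\nu$, uniformly over populations. We may therefore move $\nu$ slightly towards the marginal of a best-fitting state outside $Q$. Then $\nu$ has full support, $\Theta_g(\nu)\cap Q=\emptyset$, and (ii) still holds. By linearity, (ii) holds on a closed neighbourhood of the segment
\[
\nu_\lambda:=(1-\lambda)\phi+\lambda\nu,\qquad\lambda\in[0,1].
\]
So \eqref{beta} applies on that neighbourhood.

\emph{(1) Most agents have a typical frequency in $D_\ell$.}
Some $\theta'\in Q$ has $\PP^{\theta'}(C_t)\geq\varepsilon$. As $\sum_\ell\PP^{\theta'}(C_t\setminus D_\ell)\leq k\PP^{\theta'}(C_t)$, all but at most $2k$ agents have $\PP^{\theta'}(D_\ell)\geq\varepsilon/2$. Suppose that $\theta''$ gives some group the same marginal as $\theta'$. Then some agent of that group has $\PP^{\theta''}(D_\ell)\geq\varepsilon/2$. Her frequency is near this marginal with probability $1-o(1)$, so \eqref{beta} gives $\PP^{\theta''}(C_t)\geq\beta\varepsilon/4$.

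The set $Q$ is connected by such links, so $\PP^\theta(C_t)$ is bounded below by a positive constant. The same is then true of $\PP^\theta(D_\ell)$ for all but $2k$ agents. For each such agent in group $g$, Chebyshev's inequality shows that $D_\ell$ contains a frequency within $O(t^{-1/2})$ of $\phi$.

\emph{(2) Many agents have the same margin.}
The $d_\ell$ are nonnegative with mean $J\leq\log(1/\alpha)$. So at least $|\N|/(tJ+1)$ agents in $\N$ have $d_\ell\leq J+1/t$. Discard the exceptions from step (1).

For each remaining agent, start from her typical frequency in $D_\ell$. Change one signal at a time, staying within $O(t^{-1/2})$ of the segment, until the frequency is within $O(1/t)$ of $\nu$. By \eqref{bayes} the final frequency is not in $D_\ell$. Hence there are a frequency $\tau$ in $D_\ell$ and signals $a\neq b$ such that changing one $a$ to $b$ leads out of $D_\ell$.

There are polynomially many triples $(\tau,a,b)$. Let $\N'$ be a largest set of the remaining agents who share one. Then
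\begin{equation}\label{pigeon}
|\N|\leq t^{O(1)}(k+|\N'|).
\end{equation}
We are done if $\N'$ is empty. Otherwise fix its triple, and fix $\lambda$ with $\tau$ within $O(t^{-1/2})$ of $\nu_\lambda$.

\emph{(3) A marginal agent is often nearly alone.}
Take $m$ and $R$ from Lemma~\ref{lem}, with $\beta/2$ in place of $\varepsilon$. Let $S$ be the set of agents in $\N'$ whose frequency would be $\tau$ if their first $m$ signals were replaced by $a$. This random set depends only on the last $t-m$ periods. Let $V_\ell:=Y_\ell\cap\{\ell\in S\}$.

The event $V_\ell$ is determined by $h_{\ell t}$ and is contained in $D_\ell$. Its probability $v$ under $\PP^\theta$ is the same for all $\ell\in\N'$. The entries of $\tau$ are bounded away from zero, so the method of types gives
\begin{equation}\label{v}
v\geq\exp\big(-tH(\nu_\lambda\Vert\phi)-O(\sqrt t)\big).
\end{equation}
By \eqref{beta}, $\PP^\theta(V_\ell\cap C_t)\geq\beta v$.

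An agent in $S$ who sees $b$ once and $a$ otherwise in the first $m$ periods is outside her set $D_\ell$. So $C_t$ implies $N\leq k$. Conditioning on the last $t-m$ periods and applying Lemma~\ref{lem},
\[
\sum_{\ell\in\N'}\PP^\theta\big(V_\ell\cap C_t,\ |S|>R(k+1)\big)\leq\tfrac\beta2|\N'|v.
\]
It follows that
\begin{equation}\label{alone}
\sum_{\ell\in\N'}\PP^\theta\big(V_\ell,\ |S|\leq R(k+1)\big)\geq\tfrac\beta2|\N'|v.
\end{equation}

\emph{(4) The information needed to name her.}
We change measure as in the strong converse for channel coding \citep{W}. Put
\[
u_\ell:=1-\lambda+\lambda w_\ell,\qquad u:=1-\lambda+\lambda w,\qquad W:=\prod_{s=1}^tu(x^s),
\]
where $x^s$ is the profile in period $s$. Then $E^\theta W=1$. Also $\log u$ is bounded, because $\nu$ has full support. By the convexity of relative entropy, each $\ell\in\N'$ has
\[
E^\theta[u_\ell\log u]
=H(\nu_\lambda\Vert\phi)-E^\theta[u_\ell\log(u_\ell/u)]
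\geq H(\nu_\lambda\Vert\phi)-\lambda d_\ell
\geq H(\nu_\lambda\Vert\phi)-J-\tfrac1t.
\]
Given $\theta$ and a history of agent $\ell$ with frequency $\tau$, the variable $\log W$ is a sum of $t$ independent bounded terms. Its mean is $tE^\theta[u_\ell\log u]+O(\sqrt t)$. By Chebyshev's inequality there is a number
\[
W_0=\exp\big(tH(\nu_\lambda\Vert\phi)-tJ-O(\sqrt t)\big)
\]
with $\PP^\theta(W<W_0\mid V_\ell)\leq\beta/4$ for all $\ell\in\N'$. At most $|S|$ of the events $V_\ell$ occur together. So \eqref{alone} and Markov's inequality give
\[
\tfrac\beta4|\N'|v
\leq\sum_{\ell\in\N'}\PP^\theta\big(V_\ell,\ |S|\leq R(k+1),\ W\geq W_0\big)
\leq\frac{R(k+1)}{W_0}.
\]
With \eqref{pigeon} and \eqref{v}, this yields $|\N|\leq(k+1)\exp(tJ+O(\sqrt t))$.
\end{proof}

\begin{corollary}\label{indep}
Under Assumption~\ref{ass}, if $q>q_Q$ and $\rho>c$, then $\PP(C_t\mid Q)\to0$ for every sequence of joint distributions. If signals are independent given the state and $\rho<c$, then $\PP(C_t\mid Q)\to1$.
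\end{corollary}

\begin{proof}
Take $(g,\theta,\nu)$ attaining $c$. Move $\nu$ slightly towards the marginal of a best-fitting outside state, and then perturb it so that no two distinct marginals fit equally well. The result is misleading at a state of $Q$ that fits it at least as well as $\theta$. So there are misleading frequencies whose relative entropy is below $\rho$, and Proposition~\ref{bound} applies to the whole group. The second claim is Proposition~\ref{shock} below with a shock that takes one value.
\end{proof}

By \eqref{cov}, an average covariance that stays positive tightens the bound by a positive amount. As $\N$ is arbitrary, one closely correlated part of the population can delay everybody.

\subsection{Exchangeable Agents with Binary Signals}

Let there be one group and two signals, and identify a frequency with its share of ones. The states in $Q$ have one marginal $\phi$, which fits best on an interval. At one or both ends of this interval it ties with a state outside $Q$. These ends are misleading. Let $J^*$ be the least value of $J^\theta_\N(\nu)$ over these ends and over $\theta\in Q$, with $\N$ the whole population.

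\begin{proposition}\label{binary}
Let Assumption~\ref{ass} hold with one group and binary signals, and let each $\pi^\theta$ be exchangeable. Suppose that $J^*\to J_\infty$ along the sequence. If $\rho<J_\infty$, then $\PP(C_t\mid Q)\to1$. If $\rho>J_\infty$ and $q>q_Q$, then $\PP(C_t\mid Q)\to0$.
\end{proposition}

\begin{proof}
The second claim follows from Proposition~\ref{bound}. For the first, move the misleading ends slightly inwards to obtain a closed interval $A$ with $\phi$ in its interior. By uniform continuity, we can do this so that $J^\theta_\N(\nu)\geq\rho+\delta$ eventually, for some $\delta>0$, each new end $\nu$ and all $\theta\in Q$. An agent $\ell$ whose frequency $\tau$ is in $A$ gives $Q$ probability $1-o(1)$. Fix her history and $\theta\in Q$. We treat an upper end $\nu$; a lower end is symmetric.

The conditional mean of $\sum_s\log w(x^s)$ is $tf(\tau)$ for an affine function $f$. We have $f(\phi)=E^\theta\log w\leq0$. By exchangeability,
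\[
f(\nu)=E^\theta[w_\ell\log w]=E^\theta[w\log w]\geq0.
\]
So $f$ is nondecreasing and $f(\tau)\leq f(\nu)$. By Chebyshev's inequality, with conditional probability $1-o(1)$,
\begin{equation}\label{agg}
\sum_s\log w(x^s)\leq tE^\theta[w\log w]+t^{2/3}.
\end{equation}

Now condition also on the number of ones in each period, and suppose \eqref{agg} holds. The signals of another agent $j$ remain independent over time. By exchangeability, the conditional mean of $w_j(x^s)$ is $w(x^s)(1+O(1/n))$. If his frequency exceeds $\nu$, then $\prod_sw_j(x^s)\geq e^{tH(\nu\Vert\phi)}$. By Markov's inequality, this has probability at most $\exp(-tJ^\theta_\N(\nu)+o(t))$.

So the conditional expected number of agents outside $A$ is $o(k+1)$, and at most $k$ are outside with probability $1-o(1)$. The estimates are uniform over $\tau\in A$. Thus the sets $A$ are self-sustaining for large $t$. As agent $\ell$ is in $A$ with probability $1-o(1)$ given $Q$, the claim follows.
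\end{proof}

\begin{example}
The state is $0$ or $1$. In each period, with probability $\frac23$ everyone's signal equals the state. Otherwise the signals are independent fair coins. No agent has a larger share of wrong signals than the share of noisy periods, which tends to $\frac13$. So all agents learn the state together, at a date that does not depend on $n$. Yet $\alpha=\frac1{12}$ and
\[
J_\infty=\tfrac12\log\tfrac95-\tfrac25\log\tfrac35-\tfrac35\log\tfrac95\approx0.146.
\]
Common learning takes about $6.9\log\Lambda$ periods, at every confidence level.
\end{example}

\subsection{Common Shocks}

We return to several groups and arbitrary finite signals. In a \emph{common-shock model}, a shock $z$ in a finite set is drawn from $\psi^\theta$ in each period. Given $\theta$ and $z$, signals are independent, with law $K_g^\theta(\cdot\mid z)$ in group $g$. These distributions have full support and do not depend on $n$, so Assumption~\ref{ass} holds.

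Let $M_g^\theta(z\mid x)$ be the posterior on the shock after the signal $x$. Given $\theta$, an agent with frequency $\nu$ expects the shocks to have frequency $\nu M_g^\theta$. For a shock frequency $\mu$, let
\[
I_g^\theta(\mu,\nu):=\min\{H(\gamma\Vert\mu\otimes K_g^\theta):\ \gamma\text{ has marginals }\mu\text{ and }\nu\}.
\]
This function is jointly convex. It is also continuous, since $K_g^\theta$ has full support and the set of couplings varies continuously with the marginals. For date-$t$ frequencies, the method of types gives
\begin{equation}\label{types}
\PP^\theta(\text{$\ell$ has frequency $\nu$}\mid\text{a shock path with frequency $\mu$})=e^{-tI_g^\theta(\mu,\nu)+o(t)}
\end{equation}
uniformly. (For the lower bound, round the optimal $t\gamma$ to an integer matrix with the same margins.)

A \emph{chain from $\theta$} starts at $\theta_0=\theta$ and $\mu_0=\psi^\theta$. Its $j$th step selects a group $g_j$, a frequency $\nu_j$ and a state $\theta_j\in\Theta_{g_j}(\nu_j)$, and sets $\mu_j=\nu_jM_{g_j}^{\theta_j}$. Its \emph{cost} is
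\[
\max_j\ I_{g_j}^{\theta_{j-1}}(\mu_{j-1},\nu_j).
\]
A chain describes an unlucky agent who blames part of her luck on the shocks, and who therefore expects someone else to be unluckier still. It \emph{escapes} if its last state is outside $Q$. For $1\leq i\leq\infty$, let $r_i(\theta)$ be the infimum of the costs of finite escaping chains with at most $i$ steps. Chains of zero cost reach exactly the commonly identified set of $\theta$.

\begin{proposition}\label{shock}
In a common-shock model with full support, let $\theta\in Q$ and $1\leq i\leq\infty$. If $\rho<r_i(\theta)$, then $\PP^\theta(C^i_t)\to1$. If $\rho>r_i(\theta)$ and $q>q_Q$, then $\PP^\theta(C^i_t)\to0$. The threshold $r_\infty(\theta)$ is positive and is the same for all $\theta\in Q$.
\end{proposition}

\begin{proof}
\emph{(1) Suppose $\rho<r_i(\theta)$.}
Choose $\rho<r<r'<r_i(\theta)$. Let $\mathcal S_j$ be the set of final pairs $(\theta',\mu)$ of chains with at most $j$ steps and cost at most $r'$, including $(\theta,\psi^\theta)$. For finite $j\leq i$, all these states lie in $Q$. Define the increasing sets
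\[
A_g^j:=\{\nu:\ I_g^{\theta'}(\mu,\nu)\leq r\text{ for some }(\theta',\mu)\in\mathcal S_{j-1}\}.
\]
Let $F^j$ be the event that at most $k$ agents have frequencies outside their group's set $A_g^j$. Choose $\kappa\in(0,1)$ so that moving either argument by at most $2\kappa$ changes each $I_g^{\theta'}$ by less than $\min\{r'-r,(r-\rho)/2\}$.

Suppose $(\theta',\mu)\in\mathcal S_j$, the state is $\theta'$, and the shock frequency is within $2\kappa$ of $\mu$. By \eqref{types}, each agent is outside $A_g^{j+1}$ with probability at most $e^{-t(r+\rho)/2+o(t)}$. So the expected number outside is $o(k+1)$. The case $j=0$ gives $\PP^\theta(F^1)\to1$.

Consider an agent with frequency $\nu\in A_g^j$, where $j\leq i$. By \eqref{bayes}, she gives probability $1-o(1)$ to the states $\theta'$ for which $H(\nu\Vert\phi_g^{\theta'})$ is within $t^{-1/2}$ of its minimum. For large $t$, linearity shows that such a state fits $\tilde\nu:=(1-\kappa)\nu+\kappa\phi_g^{\theta'}$ best. Hence $(\theta',\tilde\nu M_g^{\theta'})\in\mathcal S_j$, and so $\theta'\in Q$.

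Given $\theta'$ and her history, the shocks are independent with average law $\nu M_g^{\theta'}$. Their frequency is therefore within $2\kappa$ of $\tilde\nu M_g^{\theta'}$ with probability $1-o(1)$. Given the state and the shocks, her history says nothing about other agents. So she gives probability $1-o(1)$ to $Q\cap F^{j+1}$, uniformly in $j$ and $\nu$.

For large $t$, induction on $l$ now shows that an agent with frequency in $A_g^j$ is in $D_\ell^l$ whenever $j+l\leq i+1$. Thus $F^1\subset C_t^l$ for every finite $l\leq i$, which proves the first claim.

\emph{(2) Suppose $\rho>r_i(\theta)$.}
Take an escaping chain with $d\leq i$ steps and cost below $\rho$, stopped when it first leaves $Q$. Move each $\nu_j$ slightly towards $\phi_{g_j}^{\theta_j}$. The cost stays below $\rho$, and now only states with that marginal fit $\nu_j$ best. Choose date-$t$ frequencies $\nu_j^t\to\nu_j$.

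Suppose the state is $\theta_{j-1}$, and condition on a shock path with frequency close to $\mu_{j-1}$. The number of agents in group $g_j$ with frequency $\nu_j^t$ is binomial. By \eqref{types}, its mean divided by $k+1$ tends to infinity, even if one agent is omitted. So it exceeds $k$ with probability $1-o(1)$.

An agent in group $g_d$ with frequency $\nu_d^t$ gives $Q$ probability $o(1)$, so she is outside $D^1_\ell$. Suppose that the agents in group $g_{j+1}$ with frequency $\nu_{j+1}^t$ are outside $D^l_\ell$. Given $\theta_j$, an agent in group $g_j$ with frequency $\nu_j^t$ is nearly sure that the shock frequency is close to $\mu_j$. So she has $\PP^{\theta_j}(C^l_t\mid h_{\ell t})=o(1)$. By \eqref{beta}, she is outside $D_\ell^{l+1}$. Working back to the start of the chain gives $\PP^\theta(C^d_t)\to0$, and $C^i_t\subset C^d_t$.

\emph{(3) The threshold $r_\infty$.}
If $\phi_g^\theta=\phi_g^{\theta'}$, the step $(g,\phi_g^\theta,\theta')$ leads from $(\theta,\psi^\theta)$ to $(\theta',\psi^{\theta'})$ at zero cost. So $r_\infty$ is constant on $Q$. It is positive by Result~\ref{cripps} and step (2).
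\end{proof}

If the shock takes one value, then $I_g^\theta(\mu,\nu)=H(\nu\Vert\phi_g^\theta)$ and $r_\infty=c$. This completes Corollary~\ref{indep}. With one group and an identified state, the thresholds are given by an iterated form of Chernoff's formula. We drop the group index and define, for $y>0$,
\[
(T_yf)(x):=y\sum_zM^\theta(z\mid x)\log\sum_{x'}K^\theta(x'\mid z)e^{f(x')/y}.
\]

\begin{corollary}
In a common-shock model with full support, one group and $Q=\{\theta\}$, we have $r_\infty(\theta)=\lim_ir_i(\theta)$ and
\[
r_i(\theta)=\min_{\theta'\neq\theta}\ \sup_{\substack{\lambda\geq0,\ y_j>0\\ y_1+\dots+y_i=1}}
-E^\theta\Big[T_{y_1}\cdots T_{y_i}\Big(\lambda\log\frac{\phi^{\theta'}}{\phi^\theta}\Big)\Big].
\]
\end{corollary}

\begin{proof}
The limit is immediate from the definition. Let $f=\log(\phi^{\theta'}/\phi^\theta)$ and $\nu_0=\phi^\theta$. A chain can be stopped at its first escape and padded at the start with steps of zero cost. So $r_i(\theta)$ is the minimum of $\max_jI^\theta(\nu_{j-1}M^\theta,\nu_j)$ over $\theta'\neq\theta$ and all $\nu_1,\dots,\nu_i$ with $\nu_i\cdot f\geq0$. For fixed $\theta'$, convexity and the minimax theorem turn this into
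\[
\sup_{\lambda,y}\ \min_{\nu_1,\dots,\nu_i}\Big\{\sum_jy_jI^\theta(\nu_{j-1}M^\theta,\nu_j)-\lambda\,\nu_i\cdot f\Big\}.
\]
The Gibbs variational formula gives $\min_\nu\{yI^\theta(\nu'M^\theta,\nu)-\nu\cdot f'\}=-\nu'\cdot T_yf'$ for every $f'$. Apply it to $\nu_i,\dots,\nu_1$ in turn.
\end{proof}

\begin{continued}
Write $H(a\Vert b)$ for the relative entropy of two coins, so that $c=H(\frac12\Vert\phi)$. Given $\theta_2$, an agent with frequency $\frac12$ expects the shock frequency
\[
\mu=\frac12\Big(\frac{\sigma(1-\xi)}{\phi}+\frac{\sigma\xi}{1-\phi}\Big).
\]
As $n$ grows, $E^{\theta_2}[w\log w]\to H(\mu\Vert\sigma)$. So Propositions \ref{binary} and \ref{shock} give $r_\infty=c-H(\mu\Vert\sigma)$. For $\sigma=0.2$, $\xi=0.05$ and $q>q_Q$, the dates are approximately as follows.
\[
\begin{array}{lcc}
&\text{first-order belief}&\text{common belief}\\ \hline
\text{signals known to be independent}&5.8\log\Lambda&5.8\log\Lambda\\
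\text{state }\theta_2&2.5\log\Lambda&20.9\log\Lambda\\
\text{state }\theta_1&5.8\log\Lambda&20.9\log\Lambda
\end{array}
\]
In $\theta_1$ the signals are independent, but the agents bear the whole delay because none of them can rule out $\theta_2$.

Now let $\xi\to0$. Then $\phi\to\sigma$ and $\mu\to\frac12$, so $c$ has a positive finite limit while $r_\infty\to0$. Also $r_1(\theta_2)\to\infty$, since with typical shocks an agent needs a positive share of private flips to be misled. Thus first-order belief comes arbitrarily sooner than with independent signals, and common belief arbitrarily later.
\end{continued}

\section{Conclusion}

When pairwise signal probabilities are bounded below, common learning takes a number of periods that is logarithmic in the size of the population. To first order, independent signals are the fastest. Unlike the rate for a fixed set of agents, the constant depends on correlation, including correlation that nobody can identify. We have found it exactly for exchangeable binary signals and for common shocks with full support. For other populations we have only the bounds of Result~\ref{cripps} and Proposition~\ref{bound}, and our lower bounds do not cover $q\leq q_Q$.

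\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem}}

That a large separated family contains many patterns differing in one place is also the idea behind the packing bound of \cite{H}. Our use of it, to keep the agents' margins nearly disjoint, was suggested by the argument of \cite{N} for the faces of a polyhedron under Gaussian measure. The proof uses neither result.

Fix $\theta$ and omit it from the notation. Let $e_\ell$ and $f_\ell$ be the indicators of $x_\ell=a$ and $x_\ell=b$. Choose $m\geq2$ with $(1-\alpha/4)^m\leq\varepsilon/8$.

\emph{(1) Clusters.}
Let $d\geq2$ be an integer, to be chosen. Call a set of $d$ agents a \emph{cluster} if there are $c_e,c_f\in[0,1]$ such that
\[
|E[e_ie_j]-c_e|\leq1/d,\qquad|E[f_if_j]-c_f|\leq1/d
\]
for all distinct members $i,j$. A bar denotes an average over the cluster. For any choices $g^1,\dots,g^m\in\{e,f\}$, independence over time gives
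\begin{multline*}
E\Big[\Big(\frac1d\sum_j\prod_sg_j^s(x^s)-\prod_s\bar g^s(x^s)\Big)^2\Big]\\
=\frac1{d^2}\sum_{i,j}\prod_sE[g_i^sg_j^s]-\frac2d\sum_j\prod_sE[g_j^s\bar g^s]+\prod_sE[(\bar g^s)^2].
\end{multline*}
The two averages and the last product are each within $2m/d$ of $\prod_sc_{g^s}$. So the expression is at most $8m/d$. The share of the cluster that sees a given pattern is therefore within $\zeta:=\sqrt{8m/d}$, in $L^1$, of the product of the one-period shares.

Let $U$ be the share that sees $a$ throughout. Let $Z$ be the event that no member sees $b$ once and $a$ otherwise. On $Z$ the share with $b$ in period $s$ and $a$ elsewhere is zero, so
\[
E\Big[\one_Z\,\bar f(x^s)\prod_{s'\neq s}\bar e(x^{s'})\Big]\leq\zeta\qquad\text{for each }s.
\]
Splitting according to whether $\bar f(x^s)\geq\alpha/4$ for some $s$, we obtain
\[
E[U\one_Z]\leq\zeta+E\Big[\one_Z\prod_s\bar e(x^s)\Big]
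\leq\zeta+\frac{4m\zeta}\alpha+\big(E[\bar e\,\one_{\{\bar f<\alpha/4\}}]\big)^m.
\]
Assumption~\ref{ass} gives $E[\bar e\bar f]\geq\alpha(1-1/d)\geq\alpha/2$. Hence $E[\bar e\,\one_{\{\bar f\geq\alpha/4\}}]\geq\alpha/4$, and the last term is at most $(1-\alpha/4)^m(E\bar e)^m$. The members have the same marginal, so $(E\bar e)^m=EU\geq\alpha^m$. Choose $d$ so that $\zeta(1+4m/\alpha)\leq\varepsilon\alpha^m/8$. Then every cluster satisfies
\[
E[U\one_Z]\leq\tfrac\varepsilon4EU.
\]

\emph{(2) Arbitrary sets of agents.}
Colour each pair of agents by $E[e_ie_j]$ and $E[f_if_j]$, rounded to multiples of $1/d$. By Ramsey's theorem there is $R_0$, depending only on $d$, such that any $R_0$ agents contain a cluster. So any $S'\subset S$ splits into disjoint clusters and fewer than $R_0$ other agents. Let $N'$ be the count $N$ restricted to $S'$. Summing step (1) over the clusters,
\begin{equation}\label{ramsey}
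\sum_{\ell\in S'}\PP(Y_\ell,\ N'=0)\leq\tfrac\varepsilon4\sum_{\ell\in S'}\PP(Y_\ell)+R_0.
\end{equation}

\emph{(3) Allowing $k$ exceptions.}
Form $S'$ by keeping each agent of $S$ with probability $\gamma=1/(2k+2)$, independently of the other agents and of the signals. Suppose $Y_\ell$ occurs and $N\leq k$. Agent $\ell$ is not among those counted by $N$. So the probability that she is kept and none of them is kept is at least $\gamma(1-k\gamma)\geq\gamma/2$. Averaging \eqref{ramsey} over $S'$ and dividing by $\gamma/2$ gives
\[
\sum_{\ell\in S}\PP(Y_\ell,\ N\leq k)\leq\tfrac\varepsilon2\sum_{\ell\in S}\PP(Y_\ell)+4R_0(k+1).
\]
Set $R=8R_0/(\varepsilon\alpha^m)$. If $|S|>R(k+1)$, the last term is at most $\frac\varepsilon2\alpha^m|S|\leq\frac\varepsilon2\sum_{\ell\in S}\PP(Y_\ell)$. This proves the lemma. \qed

\end{document}
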